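# Overhead versus Stability for Shifted Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive pattern matching measures an image of $n$ pixels with translates of a single random mask, and then inverts the Gram matrix of these translates. The set of shifts is chosen to minimize the number of extra measurements. We ask what this choice costs in stability, and we answer for Gaussian masks at any fixed measurement rate. For the rectangles that minimize the overhead, the smallest eigenvalue of the normalized Gram matrix is $\exp(-\Theta((\log n)^{1/3}))$. Among all shift sets that need at most $K\sqrt n$ extra measurements, its best value is $\min(1,K^2/\log n)$, up to powers of $\log\log n$. This value is reached by piercing a rectangle with small holes. In particular, it can be raised to $(\log n)^{-1+o(1)}$, and no further, while the overhead stays asymptotically minimal.

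## 1 Introduction

Compressive sensing [1], [2] replaces a signal by a small number of linear measurements. Rousseau, Helbert, Carré and Blanc-Talon [3] showed how the template matching of Guo and Osher [4] can detect a spatial pattern $P\subset\mathbb Z^2$ directly from such data. The rows of their sensing matrix $F$ are the translates of one mask along a set $E$ of shifts. Obtaining $|E|$ usable measurements then requires $|E+P|$ physical ones. They minimize the ratio $\alpha=|E+P|/|E|$ and prove that, for a rectangular pattern, a rectangular-shaped $E$ is optimal.

Their algorithm next multiplies the data by $(FF^T)^{-1}F$. The norm of this matrix, which is the worst-case amplification of measurement errors, is $(n\lambda(E))^{-1/2}$, where $n$ is the number of pixels and
$$\lambda(E)=\lambda_{\min}\big(FF^T/n\big).$$
For $pn$ independent Gaussian rows, this eigenvalue tends to $(1-\sqrt p)^2$ [5]. With shifted measurements, one set $E$ governs both $\alpha$ and $\lambda$. In this paper we determine how large $\lambda$ can be for a given overhead. We obtain three results.

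- Rectangles and other convex sets have $\log(1/\lambda)$ of order $(\log n)^{1/3}$. The constants in our two bounds are explicit, and they agree for small ellipses in the limit (Proposition 3.2).
- With $K\sqrt n$ extra measurements, the best $\lambda$ is $\min(1,K^2/\log n)$ up to powers of $\log\log n$. A bounded inverse therefore costs $\sqrt n\,(\log n)^{1/2+o(1)}$ extra measurements (Proposition 4.3).
- A perforation of the optimal rectangle has $\lambda=(\log n)^{-1+o(1)}$ with $1+o(1)$ times the least number of extra measurements (Proposition 4.4).

Earlier work on partial circulant matrices deals with restricted isometries [6] and, in one dimension, with the norm [7]. The closest paper is by Onatski and Kargin [8]. For consecutive shifts in one dimension, they bound $\lambda$ above by $\exp(-\beta\log^{1/3}n)$ and below by a negative power of $n$. We know of no previous result for shift sets in the plane, or on the optimization of $\lambda$ over $E$.

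Several tools are borrowed. Moving a concentrated test vector to a dip of the periodogram is the idea of [8]. Our localization is a form of the IMS method [9], and one test vector is a radial Kaiser-type window, as in [10]. The holes come from a theorem of Rudelson and Vershynin [11]. They are analysed with the extrapolation method of Bourgain and Tzafriri [12], in Tropp's form [13]. Raising an eigenvalue with many small holes recalls the crushed ice problem [14].

Section 2 sets up the model and two basic tools. Section 3 treats convex shift sets and Section 4 arbitrary ones. Section 5 concludes, and the longest proof is in the appendix.

## 2 The Gram matrix of shifted measurements

### 2.1 Model and notation

Let $G=\mathbb Z_N^2$, $n=N^2$, $L=\log n$ and $u=\log L$. The mask $f\in\mathbb R^G$ has independent standard Gaussian entries. A shift set is a deterministic set $E\subset\{0,\dots,N-1\}^2$, and the rows of $F$ are the cyclic translates $f(\cdot-v)$, $v\in E$.

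We fix a rate $0<p<1$ and a finite pattern $P\ni0$ that generates the group $\mathbb Z^2$. The hook of [3] and all rectangles with both sides at least 2 qualify. Constants $c,C>0$ depend only on fixed data, and $N$ is large. "With high probability" means with probability tending to 1.

**Definition 1.** The *excess* of $E$ is $K(E)=(|E+P|-|E|)/N$.

Let $\operatorname{per}(E)$ count the edges of $\mathbb Z^2$ with exactly one end in $E$. The function $v\mapsto|E\triangle(E+v)|$ is even and subadditive, and $P$ generates $\mathbb Z^2$. Hence
$$c\operatorname{per}(E)\le NK(E)\le C\operatorname{per}(E).\tag{1}$$
In particular $K(E)\ge c$ when $|E|=\lfloor pn\rfloor$.

Write $\mathrm e(t)=e^{2\pi it}$. The *transform* of $a\in\mathbb C^G$ is $q(x)=N^{-1}\sum_va(v)\mathrm e(x\cdot v/N)$. We call $q$ *admissible* if $a$ is a unit vector supported in $E$. Let $w_x$ be the squared modulus of the transform of $f$. The convolution theorem gives
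$$\lambda(E)=\min_{q\text{ admissible}}J(q),\qquad J(q)=\sum_{x\in G}w_x|q(x)|^2.\tag{2}$$

We have $w_x=w_{-x}$, and variables in different classes $\{x,-x\}$ are independent. They are exponential with mean 1, except that $w_x$ is $\chi_1^2$ when $x=-x$. In both cases $\mathbb P(w_x\le z)\le\sqrt z$. Note also that $\mathbb E\lambda(E)\le1$.

### 2.2 Localization

We identify functions on $G$ with periodic functions on $\mathbb Z^2$. A sequence $Q\in\ell^2(\mathbb Z^2)$ is written $Q(x)=\int_{\mathbb T^2}\hat Q(\xi)\mathrm e(x\cdot\xi)\,d\xi$, and its *spectrum* is the support of $\hat Q$. The *window* of radius $R$ at $y$ is $W_y=y+\{-R,\dots,R\}^2$. It has $\nu=(2R+1)^2$ points. All radii below are at most a power of $L$, so windows embed in $G$.

Let $\chi_0$ be the $L^2$-normalized tensor square of the bump $e^{-1/(1-\xi^2)}$ on $[-1,1]$. Its Fourier transform is $O(e^{-c\sqrt{|x|}})$. For $0<\eta<1/2$, put $\chi(\xi)=\eta^{-1}\chi_0(\xi/\eta)$ and $\psi(x)=\int\chi(\xi)\mathrm e(x\cdot\xi)\,d\xi$. Then $\psi(0)>0$, $\sum_{\mathbb Z^2}|\psi|^2=1$, and
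$$\delta(\eta,R):=\sum_{x\notin W_0}|\psi(x)|^2\le Ce^{-c\sqrt{\eta R}}.\tag{3}$$

The *pieces at scale $\eta$* of an admissible $q$ are the sequences $Q_y(x)=q(x)\psi(x-y)$, for $y\in\{0,\dots,N-1\}^2$. Their spectra lie in $E/N+[-\eta,\eta]^2$. For every periodic $g\ge0$,
$$\sum_y\sum_{x\in\mathbb Z^2}g(x)|Q_y(x)|^2=\sum_{x\in G}g(x)|q(x)|^2,\qquad\sum_y\sum_{x\notin W_y}|Q_y(x)|^2=\delta(\eta,R).\tag{4}$$

### 2.3 Test vectors

**Lemma 2.1.** Fix $\varepsilon>0$. Let $R\le L$ and $0<\mu\le1/3$. Suppose that an admissible $q$ satisfies
$$\sum_{x\in G\setminus W_0}|q(x)|^2\le\mu,\qquad\sum_{x\in W_0}\log\Big(1+\frac{\nu|q(x)|^2}{\mu}\Big)\le(1-\varepsilon)L.$$
Then $\mathbb E\lambda(E)\le3\mu+2\exp(-n^{\varepsilon/2})$.

*Proof.* List at least $cn/\nu$ centres $y$ such that all the sets $\pm W_y$ are disjoint in $G$. Call $y$ a success if $w_{y+x}|q(x)|^2\le\mu/\nu$ for all $x\in W_0$. These events are independent. Since $1-e^{-z}\ge z/(1+z)$, each has probability at least $n^{\varepsilon-1}$. Some $x\in W_0$ has $|q(x)|^2\ge(1-\mu)/\nu$, so each has probability at most $1/2$.

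Condition on the position of the first success, or on there being none. Every $w_x$ then has conditional mean at most 2. If the first success is $y$, the vector $q(\cdot-y)$ is admissible and $J(q(\cdot-y))$ has conditional mean at most $\mu+2\mu$. The probability of no success is at most $\exp(-n^{\varepsilon/2})$, and in that case $J(q)$ has conditional mean at most 2. ∎

## 3 Rectangular and convex shift sets

### 3.1 An inequality for band-limited sequences

Let $\Omega\subset\mathbb R^2$ be a convex body of area $|\Omega|$ whose horizontal and vertical widths are at most $\omega<1$. Put
$$s=\log\frac1{1-\omega},\qquad\kappa=|\Omega|\,(s/\omega)^2.$$
A sequence with spectrum in $\Omega$ can have a high peak only if many of its entries are large.

**Proposition 3.1.** If $Q\in\ell^2(\mathbb Z^2)$ has spectrum in $\Omega$ and $\max|Q|\ge e^\tau\ge1$, then
$$\sum_x\log_+|Q(x)|\ge\frac{\tau^3-s^2\tau}{6\kappa}.$$

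*Proof.* After a translation, $|Q(0)|\ge e^\tau$. Let $B=\omega^{-1}\Omega$ and $A=(1-\omega)B$. By convexity, $A+\Omega=B$. Each of $A$ and $B$ fits in a unit square, so Fourier coefficients embed $L^2(A)$ and $L^2(B)$ isometrically in $\ell^2(\mathbb Z^2)$. Under these embeddings, the operator
$$T:L^2(A)\to L^2(B),\qquad Tg=\hat Q*g,$$
is multiplication by $Q$. We estimate a product of its singular values in two ways.

Let $U\subset L^2(A)$ and $V\subset L^2(B)$ be the spaces of polynomials of degree less than $d$. For $h\in V$,
$$T^*h(\xi)=\int\overline{\hat Q(\zeta)}\,h(\xi+\zeta)\,d\zeta=\overline{Q(0)}\,h(\xi)+\text{terms of lower degree}.$$
Thus $T^*:V\to U$ is triangular in the monomial bases. The inner product on $A$ of two monomials of degrees $i$ and $j$ is $e^{-s(i+j+2)}$ times their inner product on $B$. There are $j$ monomials of degree $j-1$. In orthonormal bases, the determinant of $T^*:V\to U$ therefore has modulus $\prod_{j=1}^d(|Q(0)|e^{-sj})^j$. The adjoint of this map is $T|_U$ followed by the projection onto $V$. So the singular values $\sigma_i$ of $T|_U$ satisfy
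$$\sum_i\log\sigma_i\ge\sum_{j=1}^dj(\tau-sj).\tag{5}$$

Now write $Tg_i=\sigma_iz_i$ with $(g_i)$ and $(z_i)$ orthonormal, and view them as sequences. By Jensen's inequality,
$$1=\|g_i\|^2\ge\sigma_i^2\sum_x\frac{|z_i(x)|^2}{\max(1,|Q(x)|)^2}\ge\sigma_i^2\exp\Big(-2\sum_x|z_i(x)|^2\log_+|Q(x)|\Big).$$
Bessel's inequality in $L^2(B)$ gives $\sum_i|z_i(x)|^2\le|B|$. Hence
$$\sum_i\log\sigma_i\le|B|\sum_x\log_+|Q(x)|.$$

Finally, $r\mapsto\sum_{j\ge1}j(r-j)_+$ is the linear interpolation at the integers of $(r^3-r)/6$, which is convex for $r\ge0$. For the best $d$, the right side of (5) is thus at least $(\tau^3-s^2\tau)/(6s^2)$. Since $s^2|B|=\kappa$, the result follows. ∎

### 3.2 Bad windows

**Definition 2.** Given $\Omega$ and $R\ge1$, a point $y$ is *$t$-bad* if some unit vector $Q$ with spectrum in $\Omega$ satisfies
$$\sum_{x\in W_y}w_x|Q(x)|^2+\sum_{x\notin W_y}|Q(x)|^2<e^{-t}.$$
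We denote by $S_t$ the union of the windows $W_y$ over all $t$-bad $y$.

The sets $S_t$ are periodic and decrease with $t$. Whether $y$ is bad depends only on the weights in $W_y$.

Suppose that $E/N+[-\eta,\eta]^2\subset\Omega$ and $\delta(\eta,R)\le1/2$, and let $q$ be admissible. By (4), the sum of $\|Q_y\|^2$ over the points $y$ that are not $t$-bad is at most $e^t(J(q)+\delta(\eta,R))$. That sum counts each $|q(x)|^2$ with $x\notin S_t$ with weight at least $1-\delta(\eta,R)$. Therefore
$$\sum_{x\in G\setminus S_t}|q(x)|^2\le2e^t\big(J(q)+\delta(\eta,R)\big).\tag{6}$$

**Lemma 3.1.** Suppose $\tau=t/2-2\log\nu\ge0$, and let $I=(\tau^3-s^2\tau)/(3\kappa)$. Every $y$ is $t$-bad with probability at most $e^{1-I/8}$. If $W_y$ and $-W_y$ are disjoint in $G$, the probability is at most $e^{1-(1-1/\nu)I}$.

*Proof.* Let $Q$ be as in Definition 2, and put $Y_x=\log_+(1/(\nu^2w_x))$. We have $\max|Q|^2\ge(1-e^{-t})/\nu\ge\nu^{-2}$. So $Q'=e^{t/2}Q/\nu$ has $\max|Q'|\ge e^\tau$. Moreover $|Q'|\le1$ outside $W_y$, and $2\log_+|Q'(x)|\le Y_x$ inside. Proposition 3.1 gives $\sum_{x\in W_y}Y_x\ge I$.

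For every $x$ and $r\ge0$ we have $\mathbb P(Y_x>r)\le\nu^{-1}e^{-r/2}$, so $\mathbb Ee^{Y_x/4}\le1+1/\nu$. Each independent variable appears at most twice in $W_y$, and Markov's inequality gives the first bound. In the second case the weights are independent and exponential. Then $\mathbb P(Y_x>r)\le\nu^{-2}e^{-r}$ and $\mathbb Ee^{(1-1/\nu)Y_x}\le1+1/\nu$, which gives the second bound. ∎

### 3.3 The smallest eigenvalue

We say that $E=E_N$ has *limit shape* $\Omega$ if two conditions hold. Every neighbourhood of $\Omega$ eventually contains $E/N$. For every compact $\Omega'$ in the interior of $\Omega$, the set $E$ eventually contains $N\Omega'\cap\mathbb Z^2$. The rectangular-shaped sets of [3] have a rectangle as limit shape.

**Proposition 3.2.** Let $E$ have limit shape $\Omega$, with $\Omega$ as in Section 3.1. Let $\mathcal E$ be the ellipse of largest area in $\Omega$. With high probability,
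$$\big(24|\mathcal E|-o(1)\big)\log n\ \le\ \log^3\frac1{\lambda(E)}\ \le\ \big(24\kappa+o(1)\big)\log n.$$

*Proof.* We begin with the right inequality. Fix small $\eta,\varepsilon>0$. Apply Section 3.2 to $\Omega+[-\eta,\eta]^2$, whose constant $\kappa'$ tends to $\kappa$ as $\eta\to0$. Take $t^3=24\kappa'(1+\varepsilon)L$ and $R=\lceil t^3\rceil$, so that $I=(1+\varepsilon+o(1))L$. Only $O(R^2)$ windows meet their mirror images. By Lemma 3.1, $S_t$ is empty with high probability. Since $\delta(\eta,R)=o(e^{-t})$, inequality (6) gives $\lambda(E)\ge e^{-t}/3$.

For the left inequality, shrink $\mathcal E$ slightly to an ellipse $\mathcal E'=\{\xi_0+\Lambda\zeta:|\zeta|\le1\}$. Fix $\eta$ such that $\mathcal E'+[-\eta,\eta]^2$ lies in the interior of $\Omega$. Consider the entire function
$$g(z)=\cos\sqrt{4\pi^2(\Lambda^Tz)\cdot(\Lambda^Tz)-\tau^2},\qquad z\in\mathbb C^2.$$
For $\zeta\in\mathbb C^3$ we have $2(\operatorname{Im}\sqrt{\zeta\cdot\zeta})^2=|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\le2|\operatorname{Im}\zeta|^2$. Taking $\zeta=(2\pi\Lambda^Tz,i\tau)$ gives $|g(z)|\le\exp(\tau+2\pi|\Lambda^T\operatorname{Im}z|)$.

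By the Paley–Wiener–Schwartz theorem, the Fourier transform of the Schwartz function $\mathrm e(\xi_0\cdot x)g(x)\psi(x)$ is supported in $\mathcal E'+[-\eta,\eta]^2$. Let $\tilde q$ be the $N$-periodization of this function. By Poisson summation, $q=\tilde q/\|\tilde q\|$ is admissible.

For real $x$ we have $|g(x)|\le e^{h(x)}$, where
$$h(x)=\sqrt{(\tau^2-4\pi^2|\Lambda^Tx|^2)_+},\qquad\int h=\frac{\tau^3}{6|\mathcal E'|}.$$
Take $R$ of order $\tau$ such that $h$ vanishes outside $[-R,R]^2$. As $\tau\to\infty$, we have $|\tilde q(0)|\ge ce^\tau$ and $\sum_{G\setminus W_0}|\tilde q|^2\le C$. By Riemann sums,
$$\sum_{W_0}\log(1+|\tilde q|^2)\le(1+o(1))\frac{\tau^3}{3|\mathcal E'|}.$$
Choose $\tau^3=3|\mathcal E'|(1-2\varepsilon)L$. Lemma 2.1 applies with $\mu=\nu/\|\tilde q\|^2\le C\tau^2e^{-2\tau}$. By Markov's inequality, $\log(1/\lambda)\ge(2-o(1))\tau$ with high probability. Let $\varepsilon\to0$ and $\mathcal E'\to\mathcal E$. ∎

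For example, take a square pattern and a 25% rate. The optimal set of [3] has as limit shape a square of side $1/2$. With high probability, $\log(1/\lambda)/(\log n)^{1/3}$ lies between $1.67$ and $2.26$.

As $\omega\to0$, the ratio $\kappa/|\Omega|$ tends to 1. In this limit the two bounds agree for ellipses, which are therefore the least stable convex shapes of a given area. For rectangles, the bounds on $\log(1/\lambda)$ then differ by the factor $(4/\pi)^{1/3}<1.09$.

## 4 Arbitrary shift sets

### 4.1 A small overhead forces a small eigenvalue

A set with a short boundary almost contains a large square, and that square carries a test vector.

**Proposition 4.1.** Every shift set with $|E|=\lfloor pn\rfloor$ and excess $K$ satisfies
$$\mathbb E\lambda(E)\le C\,\frac{K^2}{L}\,\log^5\Big(2+\frac L{K^2}\Big).$$
In particular, $\lambda(E)\to0$ in probability whenever $K=o(\sqrt{\log n})$.

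*Proof.* Let $\rho=K^2/L\ge c/L$. Since $\mathbb E\lambda\le1$, we may assume that $\rho$ is below a small constant. Put $\eta^2=C_1\log^5(1/\rho)/L$, where $C_1$ is a large constant. Then $K^2\eta^2=C_1\rho\log^5(1/\rho)$ is as small as we wish.

Tile $\mathbb Z^2$ by squares of side $m=\lceil3\eta N\rceil$. If a tile $D$ contains $b$ boundary edges of $E$, then
$$\min(|D\cap E|,|D\setminus E|)\le\min(b^2,m^2)\le mb.\tag{7}$$
Indeed, suppose $b<m$. At most $b$ rows and $b$ columns contain a boundary edge. The indicator of $E$ is constant on each remaining row and column. The constant is the same for all of them, because they cross. The other value is thus taken at most $b^2$ times.

By (1) and (7), the tiles that $E$ fills at most by half contain at most $CmKN\le|E|/2$ points of $E$. So there are at least $|E|/(2m^2)$ other tiles, and one of them has $b\le CK\eta m$. For this tile, $|D\setminus E|\le CK^2\eta^2m^2$.

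Let $a_0(v)=N^{-1}\chi((v-v_0)/N)$, where $v_0$ is a central point of $D$. This function is supported in $D$, and $\|a_0-a_01_E\|^2\le CK^2\eta^2$. By Poisson summation, the transform of $a_0$ has modulus $|\psi(x)|+O(n^{-2})$ for $|x|_\infty\le N/2$.

Take $R=\lceil C\eta^{-1}\log^2(1/\rho)\rceil$, so that $\delta(\eta,R)\le\rho$. The normalized transform $q$ of $a_01_E$ is admissible. Its squared mass outside $W_0$ is at most $\mu=CK^2\eta^2$, where $\rho\le\mu\le1/3$. By concavity,
$$\sum_{W_0}\log\Big(1+\frac{\nu|q|^2}{\mu}\Big)\le\nu\log\Big(1+\frac1\mu\Big)\le\frac{C\log^5(1/\rho)}{\eta^2}=\frac{CL}{C_1}.$$
Here $C$ does not depend on $C_1$, so the right side is at most $L/2$ for large $C_1$. Lemma 2.1 concludes the proof. ∎

### 4.2 Perforated shift sets

The previous proof suggests that every large square should meet the complement of $E$. We place small holes so that they detect every trigonometric polynomial with few terms.

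We use the following theorem of Rudelson and Vershynin [11]. There is an absolute $C_0$ with this property. Suppose $0<\varepsilon<1$, $k,\ell\ge3$ and $C_0\varepsilon^{-2}k\log^4\ell\le M\le\ell^2$, and put $\theta=M/\ell^2$. Then some $\Gamma\subset\mathbb Z_\ell^2$ satisfies
$$\Big|\sum_\Gamma|g|^2-\theta\sum_{\mathbb Z_\ell^2}|g|^2\Big|\le\varepsilon\theta\sum_{\mathbb Z_\ell^2}|g|^2\tag{8}$$
for every linear combination $g$ of at most $k$ characters. Taking $g=1$ shows that $|\Gamma|\le2M$.

We apply it with
$$k=\lfloor Lu^{13}\rfloor,\qquad M=Lu^{34},\qquad\varepsilon=u^{-8},$$
and with an integer $\ell$ such that $\sqrt M\le\ell\le L^3$. Then $L^{-5}\le\theta\le1$.

**Definition 3.** Let $H\subset\mathbb T^2$ be the union of the cells $(\gamma+[0,1)^2)/\ell$ with $\gamma\in\Gamma$. The set $Z$ of *holes* consists of the $v\in\{0,\dots,N-1\}^2$ such that $v/N\in H+[-1/\ell,1/\ell]^2$ modulo 1.

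We have $|Z|\le19\theta n$ and $\operatorname{per}(Z)\le CMN/\ell$. For any $E_0$, a point of $(E_0\setminus Z)+P$ outside $E_0\setminus Z$ lies in $(E_0+P)\setminus E_0$ or in $Z\cap(Z^c+P)$. Hence
$$K(E_0\setminus Z)\le K(E_0)+CM/\ell.\tag{9}$$

The effect of the holes is described by the next statement, which is proved in the appendix.

**Proposition 4.2.** Fix $\omega<1$, and let $E\subset[0,\omega N]^2$ be disjoint from $Z$. The following hold with high probability, uniformly in $E$ and $\ell$.

(i) $\lambda(E)\ge c\,\theta\,u^{-62}$.

(ii) If $\theta$ is at least a fixed $\theta_0>0$, then $\lambda(E)\ge c(\theta_0)>0$.

### 4.3 The trade-off

**Proposition 4.3.** There is $K_0=K_0(P,p)$ such that, for all large $N$ and all $K\ge K_0$,
$$c\min\Big(1,\frac{K^2}{\log n\,(\log\log n)^{96}}\Big)\le\max_{\substack{|E|=\lfloor pn\rfloor\\K(E)\le K}}\mathbb E\lambda(E)\le C\min\Big(1,\frac{K^2(\log\log n)^5}{\log n}\Big).$$
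For a suitable $E$, the lower bound holds for $\lambda(E)$ itself with high probability.

*Proof.* The upper bound follows from Proposition 4.1 and $K(E)\ge c$.

For the lower bound, fix $\omega<1$ and $\theta_1>0$ with $\omega^2>p+20\theta_1$. Let
$$\ell=\big\lceil\max\big(C_2M/K,\sqrt{M/\theta_1}\big)\big\rceil,$$
where $C_2$ is a large constant. Then $\theta\le\theta_1$, and $\theta$ is of order $\min(1,K^2/M)$. Fill the square $[0,\omega N]^2$ point by point, one column after another. Stop when the filled set $E_0$ satisfies $|E_0\setminus Z|=\lfloor pn\rfloor$.

We have $K(E_0)\le C$. By (9), the set $E=E_0\setminus Z$ has excess at most $K$ when $K_0$ and $C_2$ are large. Apply part (i) of Proposition 4.2 if $K^2\le M$, and part (ii) otherwise. ∎

Now let $P$ be an $a\times b$ rectangle with $a,b\ge2$. It is proved in [3] that the least value of $|E+P|-|E|$ over sets of size $A$ is
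$$(a-1)(b-1)+\min_h\big((a-1)\lceil A/h\rceil+(b-1)h\big).\tag{10}$$
It is attained by filling columns of height $h$. Denote this value by $NK_{\min}$ when $A=\lfloor pn\rfloor$. We assume that the optimal rectangle fits strictly inside the image, that is,
$$p\max\Big(\frac{a-1}{b-1},\frac{b-1}{a-1}\Big)<1.$$

**Proposition 4.4.** Some shift set with $|E|=\lfloor pn\rfloor$ and $K(E)=K_{\min}+o(1)$ satisfies $\lambda(E)\ge c/(Lu^{98})$ with high probability. Every shift set of this size with bounded excess satisfies $\mathbb E\lambda(E)\le Cu^5/L$.

*Proof.* Take $\ell=\lceil Mu\rceil$, so that $\theta$ is of order $1/(Mu^2)$ and $|Z|=o(n)$. Remove $Z$ from the optimal rectangle. Restore the cardinality by continuing to fill columns of the same height, avoiding $Z$. This takes $o(N)$ columns, so (9) gives $K(E)\le K_{\min}+o(1)$. Proposition 4.2(i) gives the first assertion, and Proposition 4.1 gives the second. ∎

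## 5 Conclusions and perspectives

For shifted measurements with one Gaussian mask, minimal overhead and a bounded inverse are incompatible. We have determined the trade-off between them up to powers of $\log\log n$. Convex shift sets fall short of it by more than any power of $\log n$, while perforated rectangles attain it.

These results are asymptotic. The powers of $\log\log n$ were not optimized, and we claim no gain at practical image sizes. The correct power remains open, as does the exact constant for rectangles in Proposition 3.2. Binary masks are a further question, since our proofs use the independence of the Fourier coefficients of a Gaussian mask.

## Appendix A. Proof of Proposition 4.2

*Proof.* Let $\Pi$ be the projection of $\ell^2(\mathbb Z^2)$ that multiplies $\hat Q$ by $1_H$. It commutes with translations. Put $\Delta=\Pi-\theta\,\mathrm{Id}$, so that $\|\Delta\|\le1$. We also write $1_S$ for the coordinate projection onto a set $S$.

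If $Q$ has at most $k$ nonzero entries, then $\gamma\mapsto\hat Q(\xi+\gamma/\ell)$ is a combination of at most $k$ characters of $\mathbb Z_\ell^2$. Integrating (8) over $\xi\in[0,1/\ell)^2$ gives
$$\|1_S\Delta1_S\|\le\theta u^{-8}\qquad\text{whenever }|S|\le k.\tag{11}$$

Let $R_0=\lceil u^3\rceil$ and $R_1=R_0\ell$. A window of radius $R_1$ will be called *large*. The concentric window of twice that radius has at most $20u^6\ell^2$ points.

For an admissible $q$, let $Q_y$ be its pieces at scale $1/\ell$. Since $E$ avoids $Z$, we have $\Pi Q_y=0$. Moreover $\delta(1/\ell,R_1)\le Ce^{-cu^{3/2}}$, which is eventually smaller than every fixed power of $1/L$.

**Part (ii).** Fix a small $\varepsilon>0$. Let $B$ be the set of $x$ such that $w_x$ is below its $\varepsilon$-quantile. Outside $B$ we have $w_x\ge\varepsilon^2$.

Split a large window $W$ into two parts, each containing at most one point of each class $\{x,-x\}$ of $G$. Label points by their classes. Then $1_{B\cap W}\Delta1_{B\cap W}$ is a sum of four blocks to which Lemma A.1 below applies. If $\varepsilon$ is small in terms of $\theta_0$, then with high probability its norm is at most $\theta/2$ for all $n$ large windows.

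Let $W$ be the large window at $y$, and let $Q'=1_{B\cap W}Q_y$. Since $\Pi Q_y=0$,
$$\tfrac\theta2\|Q'\|^2\le\|\Pi Q'\|^2\le\|Q_y-Q'\|^2.$$
Hence $\theta\|Q_y\|^2\le3\|Q_y-Q'\|^2$. Summing over $y$ with (4) gives $\theta/3\le\varepsilon^{-2}J(q)+o(1)$. This proves (ii).

**Part (i).** When $\theta$ is small, the holes cannot detect all sequences supported on a set of constant density. We use them only on the worst frequencies, and control the others by (6).

Fix $\eta>0$ with $\omega+2\eta<1$. Define bad points and the sets $S_t$ using $\Omega=[-\eta,\omega+\eta]^2$ and the radius $R_0$. Put
$$t_0=\lceil50\log u\rceil,\qquad t_1=t_0+\big\lceil\tfrac1{16}\log(1/\theta)\big\rceil.$$
For $t\ge t_0$, the number $\tau$ in Lemma 3.1 is at least $t/4$. Since $t_0\to\infty$, each point is $t$-bad with probability at most $e^{-16t}$.

Join two points of $G$ if the window of radius $R_0$ at one meets the window at the other or its mirror image. This graph has degree $O(u^6)$, so it has a proper colouring with $O(u^6)$ colours. Within one colour, the events of being $t$-bad are independent.

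Fix a large window $W$, an integer $t\in[t_0,t_1]$ and a colour. Let $Y$ be the set of $t$-bad points of that colour in the doubled window. We can couple $Y$ inside a random set that keeps each point independently with probability $e^{-16t}$. There are two cases.

- If $t<t_1$, then $\theta\le e^{-16(t-t_0)}$. By Lemma A.1, with probability at least $1-n^{-2}$,
$$\|\Pi1_Y\|^2\le\theta+\|1_Y\Delta1_Y\|\le Ce^{-4(t-t_0)}.$$
- If $t=t_1$, then $\mathbb E|Y|\le20u^6\ell^2\theta e^{-16t_0}\le L$. By Chernoff's bound, $|Y|\le6L$ with probability at least $1-n^{-2}$.

There are $O(nu^7)$ choices of window, level and colour, so with high probability all these bounds hold.

The set $S_t\cap W$ is covered by $O(u^{12})$ translates of such sets $Y$. Also $\|\Pi1_S\|^2=\|\Pi1_S\Pi\|$ is monotone and subadditive in $S$. Consequently
$$|S_{t_1}\cap W|\le k,\qquad\|\Pi1_{S_t\cap W}\|\le Cu^6e^{-2(t-t_0)}\quad(t_0\le t<t_1).\tag{12}$$

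Let $W$ be the large window at $y$. Split $Q_y$ into its restriction $Q^{\rm top}$ to $W\cap S_{t_1}$, its restrictions $Q^t$ to $W\cap(S_t\setminus S_{t+1})$ for $t_0\le t<t_1$, and a remainder $Q^{\rm rest}$. From $\Pi Q_y=0$, (11) and (12), we get
$$\sqrt{\theta/2}\,\|Q^{\rm top}\|\le\|\Pi Q^{\rm top}\|\le\|Q^{\rm rest}\|+Cu^6\sum_{t_0\le t<t_1}e^{-2(t-t_0)}\|Q^t\|.$$

Square this inequality and apply Cauchy–Schwarz. Then add $\theta$ times the squared norms of the other parts, using $\theta\le e^{-2(t-t_0)}$ for $t<t_1$. Since $Q^t$ vanishes on $S_{t+1}$ and $Q^{\rm rest}$ vanishes on $W\cap S_{t_0}$, we obtain
$$\theta\|Q_y\|^2\le C\|1_{W^c}Q_y\|^2+Cu^{12}\sum_{t=t_0}^{t_1}e^{-2(t-t_0)}\|1_{S_t^c}Q_y\|^2.$$
Summing over $y$ with (4), and then applying (6), gives
$$\theta\le C\delta(1/\ell,R_1)+Cu^{12}\sum_{t\ge t_0}e^{-2(t-t_0)}e^t\big(J(q)+\delta(\eta,R_0)\big)\le Cu^{62}\big(J(q)+e^{-cu^{3/2}}\big).$$
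As $\theta\ge L^{-5}$, the last error term can be absorbed. The bound holds for all admissible $q$ at once, which proves (i). ∎

**Lemma A.1.** Let $\mathcal I$ be a set with at most $20u^6\ell^2$ elements. Take a submatrix of $\Delta$, and label its rows, and separately its columns, by distinct elements of $\mathcal I$. Pad it with zeros to an $\mathcal I\times\mathcal I$ matrix $X$. For $0<\varepsilon<1$, let $D_\varepsilon$ be diagonal with independent Bernoulli($\varepsilon$) entries. With probability at least $1-n^{-2}$,
$$\|D_\varepsilon XD_\varepsilon\|\le400\big(\varepsilon^{1/4}+\theta^{3/4}/u\big).$$

*Proof.* Let $m=2\lceil L\rceil$ and $\Phi(\varepsilon)=(\mathbb E\|D_\varepsilon XD_\varepsilon\|^m)^{1/m}$. We use the Bourgain–Tzafriri extrapolation inequality [13, Proposition 9], with exponent $1/4$. It states that if $\|X\|\le1$, if $m\ge2\log|\mathcal I|$ is even, and if $0<\varrho<1/2$, then
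$$\Phi(\varepsilon)\le60\big(\varepsilon^{1/4}+\varrho^{-1/4}\Phi(\varrho)\big).$$

Take $\varrho=\theta u^{-28}$. The number of indices kept by $D_\varrho$ has mean at most $20Lu^{12}\le k/12$. By Chernoff's bound, it exceeds $k/2$ with probability at most $2^{-k/2}$. When it does not, the rows and columns kept involve at most $k$ points of $\mathbb Z^2$, and (11) applies. Hence
$$\Phi(\varrho)\le\theta u^{-8}+2^{-k/(2m)}\le2\theta u^{-8}.$$
It follows that $\Phi(\varepsilon)\le120(\varepsilon^{1/4}+\theta^{3/4}/u)$. By Markov's inequality, the norm exceeds $e\,\Phi(\varepsilon)$ with probability at most $e^{-m}\le n^{-2}$. ∎

## References

[1] D. Donoho, "Compressed sensing," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1289–1306, 2006.

[2] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, pp. 1207–1223, 2006.

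[3] S. Rousseau, D. Helbert, P. Carré, and J. Blanc-Talon, "Compressive pattern matching on multispectral data," arXiv:1403.6958, 2014.

[4] Z. Guo and S. Osher, "Template matching via L1 minimization and its application to hyperspectral data," *Inverse Probl. Imaging*, vol. 5, pp. 19–35, 2011.

[5] J. W. Silverstein, "The smallest eigenvalue of a large dimensional Wishart matrix," *Ann. Probab.*, vol. 13, pp. 1364–1368, 1985.

[6] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, pp. 1877–1904, 2014.

[7] A. Onatski, "Precise asymptotics for the norm of large random rectangular Toeplitz matrices," arXiv:2509.04349, 2025.

[8] A. Onatski and V. Kargin, "The smallest singular value of large random rectangular Toeplitz and circulant matrices," arXiv:2412.17091, 2024.

[9] H. Cycon, R. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

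[10] R. M. Lewitt, "Multidimensional digital image representations using generalized Kaiser–Bessel window functions," *J. Opt. Soc. Amer. A*, vol. 7, pp. 1834–1846, 1990.

[11] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, pp. 1025–1045, 2008.

[12] J. Bourgain and L. Tzafriri, "On a problem of Kadison and Singer," *J. reine angew. Math.*, vol. 420, pp. 1–43, 1991.

[13] J. A. Tropp, "The random paving property for uniformly bounded matrices," *Studia Math.*, vol. 185, pp. 67–82, 2008; arXiv:math/0612070.

[14] J. Rauch and M. Taylor, "Potential and scattering theory on wildly perturbed domains," *J. Funct. Anal.*, vol. 18, pp. 27–59, 1975.
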